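# Private Simulation of Gaussian Oracles for Bounded Adaptive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian oracle for a distribution $P$ answers each query with its population mean plus independent $\mathcal N(0,\sigma^2)$ noise. We show that one dataset drawn from $P$ can replace this oracle, even when the $k$ queries are chosen adaptively. Suppose that the vector of query values has norm at most $R$ on every record, where $R\ge\sigma$, and covariance at most $\lambda I$ under $P$. For every fixed $\gamma>0$ and every $\varepsilon\le1$, we give an $(\varepsilon,\delta)$-differentially private mechanism that uses
$$(1+\gamma)\frac{\lambda}{\sigma^2}+\widetilde O\!\left(\frac{R}{\sigma\varepsilon}\right)$$
samples and whose entire transcript is $\alpha$-close in total variation to that of the oracle. Nothing else is assumed about $P$. The running time is polynomial in the sample size, $k$, $1/\alpha$ and $1/\delta$. When $\lambda\le R^2\le k\lambda$ and $\sigma,\alpha,\delta$ are small, the leading constant one is optimal and the second term is optimal up to logarithms.

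It follows that $m$ independent runs of any algorithm with such queries can share one dataset, with a privacy term that grows as $\sqrt m$. Zare Moayedi, Yassaee and Ebrahimi proved a law of this form for sampling from Gaussian data. We obtain it for noisy gradient methods on the population loss, and for smooth population Gibbs distributions with bounded loss gradients and a log-Sobolev inequality.

## 1 Introduction

Imagine an analyst who can measure the population itself, with fresh Gaussian noise in every measurement. This analyst cannot overfit. Whatever was seen earlier, the next answer is unbiased and its error has a known distribution. A real analyst has only a dataset. All answers then share its sampling error, and later queries can exploit what earlier answers revealed about it.

Zare Moayedi, Yassaee and Ebrahimi [ZYE26] showed that shared records need not leave a trace in the joint distribution of private outputs. From $\widetilde O(m+d\sqrt m/\varepsilon)$ samples of a $d$-dimensional Gaussian, they privately generate $m$ independent outputs that are jointly close to fresh samples. Their construction resamples the data given a sufficient statistic. It therefore needs Gaussian input and a task fixed in advance.

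Adaptive data analysis treats arbitrary distributions and arbitrary analysts, but asks only that errors be small [DFH+15, BNS+16, GLL+26]. Its standard mechanism adds Gaussian noise to empirical means and does not reproduce the oracle. Even for $k$ independent $\pm1$ queries, the error variance is $\sigma^2+1/n$, and the excess is detectable unless $n\gtrsim\sqrt k/\sigma^2$.

> *Can one dataset from an arbitrary distribution be reused privately so that adaptive answers have the same joint distribution as noisy measurements of the population?*

**This work.** For bounded queries we answer this question with nearly optimal sample complexity. The cost has two terms. The first is the statistical information contained in the oracle's answers, with no constant-factor loss. The second is, up to logarithms, what the Gaussian mechanism needs for privacy alone. Adaptivity adds no further term.

Our **first** contribution is a rule for reweighting records. The oracle's likelihood has an unbiased estimator that is a signed sum over matchings of the records. We construct a positive function that obeys the same identities up to negligible error, under a spectral condition on the data.

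Our **second** contribution is a martingale argument that keeps all weights close to one against every analyst. The same argument gives privacy on every dataset.

Our **third** contribution is a randomized polynomial-time evaluation of the weights, whose defining expansion has logarithmic order.

### 1.1 Our results

In round $t\in[k]$, an *analyst* chooses a query $q_t:\mathcal X\to\mathbb R$ using its own coins and the earlier answers. A vector-valued query counts as several rounds. The *transcript* consists of the coins, queries and answers. Write $q(x)=(q_1(x),\dots,q_k(x))$. The analyst is *$R$-bounded* if $\|q(x)\|\le R$ for every $x$ and every sequence of answers.

**Definition 1.1 (Gaussian oracle).** The oracle $\mathcal O_{P,\sigma}$ answers $q_t$ with $\mathbb E_Pq_t+\sigma G_t$, where $G_1,\dots,G_k$ are independent standard Gaussians.

**Definition 1.2 (Differential privacy).** An interactive mechanism is $(\varepsilon,\delta)$-private if, for every analyst and all datasets differing in one record, the two transcript distributions satisfy $\mathbb P(E)\le e^\varepsilon\mathbb P'(E)+\delta$ for every event $E$.

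It suffices to prove privacy against $R$-bounded analysts. The mechanism can replace $q_t(x)$ by zero once $\sum_{s\le t}q_s(x)^2>R^2$.

**Definition 1.3 (Simulation).** A mechanism is an $(R,\lambda,\sigma,\alpha)$-simulator if, for every $P$ and every $R$-bounded analyst,
$$\operatorname{TV}(\text{real transcript},\text{ oracle transcript})\le\alpha+\Pr_{\text{oracle}}\{\|\operatorname{Cov}_P(q)\|>\lambda\}.$$
The real transcript includes the randomness of the dataset $X\sim P^{\otimes n}$.

The covariance condition thus has to be checked only in the interaction with the oracle.

**Theorem 1.4 (Private simulation, informal).** Fix $\gamma>0$. For $\sigma\le R$ and $\varepsilon\le1$, there is an $(\varepsilon,\delta)$-private $(R,\lambda,\sigma,\alpha)$-simulator using $n=(1+\gamma)\lambda/\sigma^2+\widetilde O(R/(\sigma\varepsilon))$ samples. Its running time is polynomial in $n,k,1/\alpha,1/\delta$.

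Tildes hide factors polynomial in $1/\gamma$ and in the logarithms of the other parameters. As an example, take queries with values in $[-1,1]$ that are uncorrelated under $P$. A dataset of size $n$ can answer $\varepsilon^2n/\mathrm{polylog}$ of them, adaptively chosen, with errors jointly close to independent $\mathcal N(0,(1+\gamma)/n)$ variables.

**Theorem 1.5 (Lower bound).** Let $\lambda\le R^2\le k\lambda$, $\alpha\le\sigma/\sqrt\lambda\le1/20$, $\varepsilon\le1$ and $\delta\le\varepsilon\sigma/R$. For universal constants $c,C>0$, every $(\varepsilon,\delta)$-private $(R,\lambda,\sigma,\alpha)$-simulator needs
$$n\ge\max\left\{\Bigl(1-\frac{C\sigma}{\sqrt\lambda}\Bigr)\frac{\lambda}{\sigma^2},\ \frac{cR}{\sigma\varepsilon}\right\}.$$

The table compares bounds for $k$ adaptive queries with values in $[0,1]$. The first two rows need no covariance bound, so our theorem does not imply them. For simulation, the dependence on $\lambda$ is unavoidable.

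| Guarantee | Reference | Samples |
|---|---|---|
| Errors $\widetilde O(\sigma)$ | [BNS+16] | $\widetilde O(\sqrt k/\sigma^2)$ |
| Errors $\widetilde O(\sigma)$ | [GLL+26] | $\widetilde O(1/\sigma^2+\sqrt k/\sigma)$ |
| Oracle distribution | [CCDR26], fresh data for each query | $\widetilde O(k/\sigma^2)$ |
| Oracle distribution and privacy, covariance at most $\lambda I$ | **This work** | $(1+\gamma)\lambda/\sigma^2+\widetilde O(\sqrt k/(\sigma\varepsilon))$ |

**Multi-sampling.** Theorem 1.4 gives a square-root law for every algorithm that uses the oracle. Noisy gradient descent on a population loss with bounded gradients is one example, and the loss need not be convex.

**Corollary 1.6.** Let an $R$-bounded algorithm access $P$ only through $\mathcal O_{P,\sigma}$, with $\sigma\le R$. Suppose its queries always have covariance at most $\lambda I$, and let $Q_P$ be its output distribution. Then $m$ outputs jointly $\alpha$-close to $Q_P^{\otimes m}$ can be generated with $(\varepsilon,\delta)$-privacy from $(1+\gamma)m\lambda/\sigma^2+\widetilde O(R\sqrt m/(\sigma\varepsilon))$ samples.

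**Corollary 1.7 (Population Gibbs distributions).** Let $\pi_P\propto\exp(-V(\theta)-\mathbb E_P\ell(\theta,X))$ on $\mathbb R^d$, with $V$ public. Assume the following.

1. For all $\theta$ and $x$, $\|\nabla\ell(\theta,x)\|\le G$ and $\operatorname{Cov}_P(\nabla\ell(\theta,X))\preceq sI$.
2. The potential is $\beta$-smooth, and $\pi_P$ satisfies the log-Sobolev inequality with constant one.
3. Some public distribution has relative entropy at most $B$ with respect to $\pi_P$, where $B\ge1$.

Then $m$ outputs jointly $\alpha$-close to $\pi_P^{\otimes m}$ can be generated with $(\varepsilon,\delta)$-privacy from $\widetilde O(ms+(1+G\sqrt m)/\varepsilon)$ samples. The dependence on $d,\beta,B$ is polylogarithmic.

### 1.2 Additional related work

**Private sampling.** The problem was introduced in [RSSS21] and developed for Gaussians and multiple outputs in [GHKM23, IKM25, CN24, ZYE26]. We take from this work the goal of prescribing the output distribution after averaging over the data. Unlike [ZYE26], we need a norm bound, and our outputs are independent only up to total variation error.

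**Reductions between statistical models.** Lou, Bresler and Pananjady [LBP24] convert one model into another by finding a signed kernel and approximating it by a positive one. We follow this plan for a kernel that involves all records and must be sampled online. Chen, Chewi, Daskalakis and Rakhlin [CCDR26] sample Gaussian tilts to high accuracy using fresh stochastic gradients. Their result for a linear potential gives the third row of the table.

**Sources of the techniques.** Our signed kernel is a monomer–dimer partition function [HL72] with edge weights of both signs. Expanding at a fixed effective field is the idea of the Thouless–Anderson–Palmer and Plefka expansions [TAP77, Ple82]. The weights evolve like the mean in stochastic localization [Eld13]. The mechanism of [GLL+26] also keeps weights on records. Our evaluation procedure nests a diagonal version of Hutchinson's estimator [Hut89]. The lower bound uses standard testing and fingerprinting arguments [DSSUV15].

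**Organization.** Section 2 outlines the proof and Section 3 lists standard facts. Section 4 proves the upper bounds and Section 5 the lower bound. Appendix A bounds the running time.

## 2 Techniques

Take a Poisson number of records $x_i$, with mean $\nu$. Center and scale the queries so that record $i$ contributes a short vector $u_i$. The desired answer vector is then $y\sim\mathcal N(\mu,I)$, with $\mu=\nu\,\mathbb Eu_i$.

**Step 1: Estimate the likelihood without bias.** Put $h_i=\langle u_i,y\rangle$, $W_{ij}=\langle u_i,u_j\rangle$ and
$$Z(h,W)=\exp\Bigl(-\tfrac12\sum_{i,j}W_{ij}\partial_i\partial_j\Bigr)\prod_i(1+h_i).\tag{1}$$
The expectation of $Z$ over the records is $e^{\langle\mu,y\rangle-\|\mu\|^2/2}$, the likelihood of the oracle. If $Z$ were positive, it would be the likelihood of an online mechanism that gives record $i$ the weight $w_i=\partial_i\log Z$. This weight equals the likelihood without record $i$ divided by the likelihood with it. It therefore cancels whatever the transcript has revealed about that record.

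**Step 2: Replace the estimator by a positive function.** The sums $\sum_j|W_{ij}|$ can be large, and we do not prove that $Z$ is positive. We instead expand the weights in powers of $W$, holding the field $z=h-Ww$ fixed. Each term is a diagonal of products of Jacobians of earlier terms. Cauchy's estimate bounds the absolute row sums of those Jacobians. They are also Hessians, hence symmetric, so the same bound holds in operator norm. This closes an induction up to logarithmic order whenever $\|W\|$ is bounded away from one. That threshold produces the leading constant in the sample size.

**Step 3: Keep the fields small.** The field $z_i$ is the inner product of $u_i$ with the score of the transcript density. Shifting the answers in a predictable direction gives a likelihood-ratio martingale, which bounds all these inner products. A private test halts the interaction if $\|W\|$ comes close to one. A trace-moment argument shows that the test rarely fires on random input.

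## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\odot$ for the entrywise product. The vector of diagonal entries of $M$ is $\operatorname{diag}(M)$. Symmetric means $M=M^\top$, also for complex matrices. The letter $C$ denotes universal constants. All analysts are measurable.

**Fact 3.1 (Cauchy, Schwarz and Schur).**

1. If $f$ is holomorphic and $|f|\le M$ on $\|z\|_\infty\le r+\Delta$, then $\|\nabla f\|_1\le M/\Delta$ on $\|z\|_\infty\le r$.
2. If $f$ is holomorphic and $|f|\le M$ on $|s|\le1+\gamma$, and $f(s)=O(s^K)$ at zero, then $|f(1)|\le M(1+\gamma)^{-K}$.
3. The operator norm of a symmetric matrix is at most its largest absolute row sum.

**Fact 3.2 (Girsanov [KS91]).** For a bounded predictable drift $b$, the distribution of $dY=b\,d\tau+dB$ up to time $\tau$ has density $D_\tau=\exp(\int_0^\tau b\,dY-\frac12\int_0^\tau b^2)$ with respect to Wiener measure $\mathbb W$. If $b'$ is another such drift, then under the first distribution $D'/D$ is a martingale of mean one. The relative entropy of the first distribution with respect to the second is $\frac12\mathbb E\int(b-b')^2$.

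**Fact 3.3 (Mecke [LP17]).** Let $X$ consist of $N\sim\operatorname{Poisson}(\nu)$ independent draws from $P$. Let $X+x$ be $X$ with an extra record $x$. For integrable $f$ that ignores the order of the list,
$$\mathbb E\sum_if(X_i,X)=\nu\,\mathbb E_{x\sim P}\mathbb E f(x,X+x).$$

**Fact 3.4 (AboveThreshold [DR14]).** Fix a sequence of statistics of sensitivity $\Delta$. Add $\operatorname{Lap}(4\Delta/\varepsilon)$ to a threshold and independent $\operatorname{Lap}(8\Delta/\varepsilon)$ to each statistic. The first index at which the noisy statistic reaches the noisy threshold is $(\varepsilon/2,0)$-private.

## 4 Private simulation of the oracle

**Theorem 4.1.** Let $0<\gamma,\varepsilon\le1$, $0<\alpha,\delta<1$, $0<\sigma\le R$ and $0\le\lambda\le R^2$. Put $L=C_0\log\frac{2kR}{\sigma\gamma\varepsilon\alpha\delta}$ for a large universal constant $C_0$. There is an $(\varepsilon,\delta)$-private $(R,\lambda,\sigma,\alpha)$-simulator with
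$$n\le(1+\gamma)\frac{\lambda}{\sigma^2}+\frac{CL^3R}{\gamma^5\sigma\varepsilon}.$$
For fixed $\gamma$, it uses $\operatorname{poly}(n,k,1/\alpha,1/\delta)$ real arithmetic operations, random draws and query evaluations.

The restriction $\lambda\le R^2$ loses nothing, since $\|\operatorname{Cov}_P(q)\|\le R^2$. We prove the theorem for $\gamma\le1/100$ with leading factor $1+24\gamma$. Rescaling $\gamma$ gives the statement. Set
$$K=\lceil4L/\gamma\rceil,\qquad r=\frac{\gamma}{32},\qquad\eta=\frac{c_0\varepsilon\gamma^5}{L^3},\qquad\nu=(1+20\gamma)\frac{\lambda}{\sigma^2}+\frac{2R}{\sigma\eta}.$$
The small universal constant $c_0$ is chosen before $C_0$. Note that $(1+\gamma)^{-K}\le e^{-2L}$ and $\nu\ge2/\eta$. A quantity is *negligible* if it is at most $(k\nu)^Ce^{-L/C}$. For large $C_0$, every negligible quantity below is at most $\alpha\delta\varepsilon/100$.

### 4.1 The truncated expansion

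Let $h\in\mathbb C^N$ and let $W$ be symmetric. A subscript $-i$ deletes index $i$. The polynomial (1) satisfies
$$D_WZ[V]=-\tfrac12\operatorname{tr}(V\nabla^2Z),\qquad\partial_iZ=Z(h_{-i},W_{-i}),\tag{2}$$
$$Z=(1+h_i)\partial_iZ-\sum_jW_{ij}\partial_i\partial_jZ.\tag{3}$$
The first two identities follow by differentiating (1). For (3), the product $\Pi=\prod_j(1+h_j)$ equals $(1+h_i)\partial_i\Pi$. Moving the exponential operator past $h_i$ replaces $h_i$ by $h_i-\sum_jW_{ij}\partial_j$.

Let $\|z\|_\infty\le1/2$. For $W$ in a small neighborhood of zero, the equation $h=z+W\nabla\log Z(h,W)$ has a holomorphic solution $h$ near $z$. At this solution put
$$w^*=\nabla\log Z,\qquad H^*=\nabla^2\log Z,\qquad\Psi^*(z,W)=\log Z-\tfrac12w^{*\top}Ww^*.$$
The chain rule gives $\nabla_z\Psi^*=w^*$ and $H^*=J^*(I+WJ^*)^{-1}$, where $J^*=\nabla_z^2\Psi^*$. Identities (2) and (3) give
$$D_W\Psi^*[V]=-\tfrac12\operatorname{tr}(VH^*),\qquad(1+z_i)w_i^*=1+(H^*W)_{ii}.$$

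A superscript $(j)$ denotes the part of degree $j$ in $W$. Then $w^{(0)}_i=1/(1+z_i)$, and
$$H^{(j)}=\sum_{p\ge1}\ \sum_{j_1+\dots+j_p=j+1-p}(-1)^{p-1}J^{(j_1)}WJ^{(j_2)}\cdots WJ^{(j_p)},\tag{4}$$
$$w^{(j+1)}=w^{(0)}\odot\operatorname{diag}(H^{(j)}W),\qquad D_W\Psi^{(j+1)}[V]=-\tfrac12\operatorname{tr}(VH^{(j)}).\tag{5}$$
These parts are polynomials in $W$, so they are defined for every $W$. Define
$$\Psi=\sum_{j=0}^K\Psi^{(j)},\qquad w=\nabla_z\Psi,\qquad J=\nabla_z^2\Psi,\qquad H=J(I+WJ)^{-1}.$$

Call a complex symmetric $W$ *admissible* if $\|W\|\le1-\gamma$ and its rows have norm at most $2\eta$. Call it *safe* if $\|W\|\le1-2\gamma$ and its rows have norm at most $\eta$. Both sets are convex. If $W$ is safe and $|s|\le1+\gamma$, then $sW$ is admissible.

**Lemma 4.2 (Bounds on the weights).** For admissible $W$, symmetric $V$ and $\|z\|_\infty\le r$,
$$\|w-\mathbf 1\|_\infty\le\gamma/4,\qquad\|J\|\le1+\gamma/2,\qquad\|H\|\le3/\gamma,$$
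$$|D_W\Psi[V]|\le\frac{3\|V\|_*}{2\gamma},\qquad\|D_Ww[V]\|\le\frac{CK\|V\|_*}{\gamma^2}.$$

*Proof.* Put $r_j=2r-jr/(K+2)$ and define
$$M_j=\sup_{\|z\|_\infty\le r_j}\|w^{(j)}\|_\infty,\qquad M'_j=\sup_{\|z\|_\infty\le r_{j+1}}\|J^{(j)}\|.$$
Directly, $M_0\le2$ and $M'_0\le(1-2r)^{-2}\le1+\gamma/4$. The rows of $J^{(j)}$ are the gradients of the entries of $w^{(j)}$, and $J^{(j)}$ is symmetric. Parts 1 and 3 of Fact 3.1 therefore give $M'_j\le(K+2)M_j/r$.

We show by induction that $\sum_{j\le l}M'_j\le1+\gamma/2$ for $l\le K$. Given this bound for $l$, equation (4) yields
$$\sum_{j\le l}\ \sup_{\|z\|_\infty\le r_{j+1}}\|H^{(j)}\|\le\sum_{p\ge1}(1+\gamma/2)^p(1-\gamma)^{p-1}\le3/\gamma.\tag{6}$$
Since $|(H^{(j)}W)_{ii}|\le2\eta\|H^{(j)}\|$, equation (5) gives $\sum_{j=1}^{l+1}M_j\le12\eta/\gamma$. Hence
$$\sum_{j\le l+1}M'_j\le1+\frac\gamma4+\frac{12\eta(K+2)}{r\gamma}\le1+\frac\gamma2.$$
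This completes the induction and proves the bounds on $w$ and $J$. It also gives $\|WJ\|\le1-\gamma/2$, which bounds $H$. Equations (5) and (6) bound $D_W\Psi[V]$ on the larger polydisc of radius $r_K$. Its gradient in $z$ is $D_Ww[V]$, so Cauchy's estimate gives the last bound. ∎

### 4.2 A positive substitute for the likelihood

Let $W$ be admissible. The map $z\mapsto Ww(z,W)$ contracts Euclidean distances by the factor $1-\gamma/2$ on $\|z\|_\infty\le r$. Thus the equation
$$z+Ww(z,W)=h\tag{7}$$
has at most one solution with $\|z\|_\infty<r$. If it has one, we call $(h,W)$ *solvable* and set
$$F(h,W)=\Psi(z,W)+\tfrac12w^\top Ww.$$
The implicit function theorem shows that $F$ is smooth, and it is real on real arguments. The chain rule gives
$$\nabla_hF=w,\qquad\nabla_h^2F=H,\qquad D_WF[V]=D_W\Psi[V]-\tfrac12w^\top Vw.$$

**Lemma 4.3 (Solving near a guess).** Let $W$ be admissible and let $\zeta=h-z-Ww(z,W)$. If $\|z\|_\infty+\|\zeta\|_\infty+8\eta\|\zeta\|/\gamma<r$, then (7) has a solution within Euclidean distance $2\|\zeta\|/\gamma$ of $z$.

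*Proof.* Iterate $z_{l+1}=h-Ww(z_l,W)$ from $z_0=z$. The first step is $\zeta$. While the iterates remain in the polydisc, $\|z_{l+1}-z_l\|\le(1-\gamma/2)^l\|\zeta\|$. For $l\ge1$, the row bound on $W$ gives $\|z_{l+1}-z_l\|_\infty\le4\eta\|z_l-z_{l-1}\|$. Summing shows that the iterates stay inside the polydisc and converge as claimed. ∎

The next lemma shows that $e^F$ inherits both identities in (2).

**Lemma 4.4 (Approximate identities).** Let $W$ be safe and $(h,W)$ solvable.

1. For symmetric $V$, $\bigl|D_WF[V]+\frac12w^\top Vw+\frac12\operatorname{tr}(VH)\bigr|\le e^{-L}\|V\|_*$.
2. If the solution has $\|z\|_\infty\le r/2$, then $(h_{-i},W_{-i})$ is solvable and $|F(h_{-i},W_{-i})-F(h,W)-\log w_i|\le Ne^{-L}$.

*Proof.* Keep the solution $z$ fixed and replace $W$ by $sW$, where $|s|\le1+\gamma$.

For part 1, consider $D_W\Psi[V]+\frac12\operatorname{tr}(VH)$ at $(z,sW)$. It is holomorphic in $s$ and bounded by $3\|V\|_*/\gamma$. By (4) and (5), it is $O(s^K)$. Apply Fact 3.1(2).

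For part 2, put $h(s)=z+sWw(z,sW)$. Let $W^0$ be $W$ with row and column $i$ set to zero, so that $\|W-W^0\|_*\le2\eta$. For the matrix $sW^0$, the polynomial $Z$ is $1+h_i$ times the polynomial of the smaller system. Hence the entries of $w(z,sW^0)$ other than $i$ are the weights of the smaller system at $z_{-i}$.

Use $z_{-i}$ as a guess for $(h(s)_{-i},sW_{-i})$. The vector $\zeta$ consists of the entries other than $i$ of
$$s(W-W^0)\,w(z,sW)+sW^0\bigl(w(z,sW)-w(z,sW^0)\bigr).$$
On these entries, the first term is $sw_i$ times column $i$ of $W$. Lemma 4.2 bounds the second term, so $\|\zeta\|\le CK\eta/\gamma^2$. Lemma 4.3 gives a solution. It is holomorphic in $s$, being a uniform limit of holomorphic iterates. Therefore
$$f(s)=F(h(s)_{-i},sW_{-i})-F(h(s),sW)-\log w_i(z,sW)$$
is holomorphic, and $|f|\le CN/\gamma$ by Lemma 4.2.

With $\Psi^*$ in place of $\Psi$, the same construction vanishes near $s=0$ by the second identity in (2). We have $\Psi-\Psi^*=O(s^{K+1})$ locally uniformly in $z$, and (7) has identity Jacobian at $s=0$. Thus $f(s)=O(s^{K+1})$, and Fact 3.1(2) finishes the proof. ∎

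We use these results for Gram matrices. A *state* is a real pair $(U,y)$ in which $\|U\|^2\le1-2\gamma$ and the $N$ rows of $U$ have norm at most $\eta$. Then $W=UU^\top$ is safe. If $(Uy,W)$ is solvable, define
$$g=y-U^\top w,\qquad\Phi(U,y)=F(Uy,UU^\top)-\tfrac12\|y\|^2.$$
We have
$$z=Ug,\qquad\nabla_y\Phi=-g,\qquad\|\nabla_y^2\Phi\|\le4/\gamma.\tag{8}$$
For a guess $g_0$, put $\xi=y-g_0-U^\top w(Ug_0,W)$. Lemma 4.3 with $\zeta=U\xi$ gives
$$\|Ug_0\|_\infty+9\eta\|\xi\|/\gamma<r\quad\Longrightarrow\quad\text{the state is solvable and }\|g-g_0\|\le5\|\xi\|/\gamma.\tag{9}$$

### 4.3 The mechanism

**Algorithm 1.**

1. Split the data into a centering block of $\lceil\gamma\nu\rceil$ records and a main block of $\lceil(1+\gamma)\nu\rceil$ records. Draw $N\sim\operatorname{Poisson}(\nu)$. Keep the first $N$ main records $x_1,\dots,x_N$, and halt if there are too few.
2. On query $q_t$, let $c_t$ be its mean on the centering block. Put $u_t(x)=(q_t(x)-c_t)/(\nu\sigma)$ and append the column $\mathbf u_t=(u_t(x_i))_i$ to $U$.
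3. Give $\|U\|$ to AboveThreshold, with threshold $1-2\gamma$ and sensitivity $3\eta/\gamma$. Halt if it fires.
4. Run $dY=b_\tau\,d\tau+dB$ for $\tau\in[t-1,t]$, where $Y_0=0$ and $b_\tau$ is defined in (10).
5. Answer $c_t+\sigma(Y_t-Y_{t-1})$ and return to step 2.

The sample size is at most $(1+3\gamma)\nu$, as required. The vector $u(x)=(u_t(x))_t$ has norm at most $2R/(\nu\sigma)\le\eta$.

To define the drift, write $\tau=t-1+\theta$ with $0<\theta\le1$. Let $U_\tau$ consist of the first $t$ columns, with the last multiplied by $\sqrt\theta$. Let $y_\tau$ consist of the first $t-1$ unit increments of $Y$, followed by $(Y_\tau-Y_{t-1})/\sqrt\theta$. Other sequences indexed by rounds are truncated and scaled like the rows of $U_\tau$. We omit $\tau$ when it is clear. With these conventions,
$$dh=\mathbf u_t\,dY,\qquad dW=\mathbf u_t\mathbf u_t^\top d\tau.$$

Let $\rho$ be the first time that $\|W\|=1-2\gamma$, or infinity if there is none. Starting from $z=0$, the solution of (7) continues until time $\rho$ or until $\|z\|_\infty=r/2$. Let $\rho^\circ$ be the earlier of these times. The drift is
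$$b_\tau=\langle w,\mathbf u_t\rangle\,\mathbf 1\{\tau<\rho^\circ\}.\tag{10}$$

The *core* is this process without step 3. It is defined for any list of $N\le3\nu$ main records. For longer lists, which occur only in the analysis, we set $\rho^\circ=0$. From now on the analyst's coins are fixed and all times lie in $[0,k]$.

**Lemma 4.5 (Density).** For $\tau\le\rho^\circ$, the density of $Y$ satisfies $|\log D_\tau-F(h_\tau,W_\tau)|\le Ne^{-L}$.

*Proof.* Itô's formula and Lemma 4.4(1) give
$$dF=b\,dY+\bigl(\tfrac12\mathbf u_t^\top H\mathbf u_t+D_WF[\mathbf u_t\mathbf u_t^\top]\bigr)d\tau=b\,dY-\tfrac12b^2d\tau+\mathrm{err}\,d\tau,$$
where $|\mathrm{err}|\le e^{-L}\|\mathbf u_t\|^2$. Now use $F(0,0)=0$ and $\sum_t\|\mathbf u_t\|^2\le N$. ∎

**Lemma 4.6 (Score in a predictable direction).** Let $e=(e_t)$ be a sequence in which $e_t$ is determined by the first $t-1$ answers and $\|e\|\le1$ always. Under the core, except with probability $2e^{-L}$,
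$$|\langle e,g\rangle|\le5\sqrt L/\gamma\quad\text{for all }\tau\le\rho^\circ.$$

*Proof.* Put $f=\pm\sqrt L\,e$. By (9), every state between $(U,y)$ and $(U,y+f)$ is solvable for $\tau\le\rho^\circ$. Let $w'$ be the weights at the second endpoint and put $b'=\langle w',\mathbf u_t\rangle$. The calculation in Lemma 4.5 gives
$$d\Bigl[F(U(y+f),W)-\langle f,y\rangle-\tfrac12\|f\|^2\Bigr]=(b'-f_t)\,dY-\tfrac12(b'-f_t)^2d\tau+\mathrm{err}\,d\tau,$$
with total error at most one. Hence $\Phi(U,y+f)-\Phi(U,y)$ is within two of $\log(D'/D)$, where $D'$ is the density for the drift $(b'-f_t)\mathbf 1\{\tau<\rho^\circ\}$.

By Fact 3.2 and the maximal inequality, $D'/D$ stays below $e^L$ except with probability $e^{-L}$. On that event, (8) gives $-\langle f,g\rangle\le L+2+2L/\gamma$. Combine the two signs. ∎

### 4.4 Privacy on every dataset

To compare datasets we use the *answer path* $A_\tau=Y_\tau+\int_0^\tau c_{\lceil s\rceil}\,ds/\sigma$, which determines the transcript. Two runs of the core are *adjacent* if, along every answer path,
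$$U'=U+ve^\top,\qquad y'=y+\kappa e.$$
Here $v$ and $\kappa$ are fixed, $\|v\|_1\le1$, $0\le\kappa\le1$, and $e$ is predictable with $\|e\|\le3\eta/\gamma$. This relation is symmetric and covers three cases.

- **A main record is replaced.** Then $v$ is a standard basis vector and $\kappa=0$.
- **A main record is inserted.** This replaces a zero row, whose presence changes neither $F$ nor the drift.
- **A centering record is replaced.** Take $v=\mathbf 1/(3\nu)$, $e=3(c-c')/\sigma$ and $\kappa=1/3$. The bound on $e$ follows from $\|c-c'\|\le2R/(\gamma\nu)$.

**Lemma 4.7 (Comparing adjacent runs).** Under either of two adjacent runs, the following holds except with probability $C\nu e^{-L}$. At all times $\tau\le\min\{\rho,\rho'\}$, both states are solvable with $\|z\|_\infty\le r/4$, and the log-likelihood ratio of the answer path is at most $\varepsilon/2$ in absolute value.

*Proof.* Apply Lemma 4.6 to the $N$ rows of $U$ and to $e$. Outside an event of the stated probability,
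$$\|Ug\|_\infty\le5\eta\sqrt L/\gamma,\qquad|\langle e,g\rangle|\le15\eta\sqrt L/\gamma^2$$
up to time $\rho^\circ$. The first bound is below $r/4$, so $\rho^\circ=\rho$.

Fix $\tau\le\min\{\rho,\rho'\}$. For $s\in[0,1]$, put $U_s=U+sve^\top$ and $y_s=y+s\kappa e$. This pair is a state by convexity, and $\|W_s-W\|_*\le2\|e\|$. Using $g$ as the guess in (9) gives
$$\xi=s(\kappa-\langle v,w\rangle)e-U_s^\top\bigl(w(U_sg,W_s)-w(Ug,W)\bigr).$$
Lemma 4.2 implies
$$\|\xi\|\le3\|e\|+2|\langle e,g\rangle|+CK\|e\|/\gamma^2\le CK\eta/\gamma^3.$$
Thus every such state is solvable, with $\|g_s-g\|\le1$ and $\|U_sg_s\|_\infty\le r/4$. In particular, the second run has not stopped before $\min\{\rho,\rho'\}$.

Differentiating and applying Lemma 4.4(1),
$$\frac{d}{ds}\Phi(U_s,y_s)=(\langle v,w_s\rangle-\kappa)\langle e,g_s\rangle-v^\top H_sU_se+O(e^{-L}\|e\|).$$
The right side is at most $C\eta\sqrt L/\gamma^2\le\varepsilon/4$ in absolute value.

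Let $a=y+c/\sigma$ be the vector of increments of $A$, which is common to both runs. The density of $A$ is $D_\tau\exp(\|a\|^2/2-\|y\|^2/2)$. By Lemma 4.5, the log-likelihood ratio differs from $\Phi(U,y)-\Phi(U',y')$ by a negligible amount. ∎

**Proof of privacy.** Fix neighboring datasets and condition on $N$. The runs are adjacent, so the statistic in step 3 has the declared sensitivity. Except with probability $e^{-L}$, all Laplace noises are at most $\gamma/8$ in absolute value. On that event, every answered round has $\|U\|\le1-7\gamma/4$ and $\|U'\|\le1-3\gamma/2$. It therefore ends before $\min\{\rho,\rho'\}$.

The joint density of the halting round and the preceding answer path has two factors. One is the probability of that halting round given the queries, whose ratio is at most $e^{\varepsilon/2}$ by Fact 3.4. The other is the density of the core. By Lemma 4.7, the full ratio is at most $e^\varepsilon$ outside an event of negligible probability. Algorithm 1 is therefore $(\varepsilon,\delta/2)$-private. ∎

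### 4.5 The distribution of the transcript

Condition on the centering block. For the analysis, modify the analyst so that it asks only zero queries from the first round at which
$$\|\operatorname{Cov}_P(q_{\le t})\|>\lambda\qquad\text{or}\qquad\|c_{\le t}-\mathbb E_Pq_{\le t}\|^2>\gamma\nu\sigma^2$$
would hold. Transcripts without a violation keep their probabilities in both interactions. Hence the distance for the original analyst is at most the distance for the modified one plus the oracle probability of a violation.

The original oracle transcript is independent of the centering block. By the bounded differences inequality, $\|c-\mathbb E_Pq\|^2\le CR^2L/(\gamma\nu)\le\gamma\nu\sigma^2$ except with probability $e^{-L}$. After averaging over the block, the second kind of violation is thus negligible. The first kind is the extra term in Definition 1.3.

We may now assume that, on every path,
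$$\bar S=\nu\,\mathbb E_{x\sim P}\,u(x)u(x)^\top\quad\text{satisfies}\quad\|\bar S\|\le\frac1{1+20\gamma}+\gamma\le1-10\gamma.\tag{11}$$
Let $X$ be a Poisson list as in Fact 3.3. Write $\mathbb P_X$ and $D^X$ for the distribution and density of the core on $X$.

**Lemma 4.8 (Inserting a record).** Fix $X$, $x$ and $\tau$, with $|X|+1\le3\nu$. Let $w_x$ be the weight of $x$ in the run on $X+x$, and let $E=\{\tau<\min(\rho^\circ_X,\rho^\circ_{X+x})\}$. On $E$,
$$\bigl|\log(w_xD^{X+x}_\tau/D^X_\tau)\bigr|\le C\nu e^{-L},\qquad\text{and hence}\qquad D_\tau^{X+x}\le(1+\gamma/2)D_\tau^X.$$
The event $\{\tau<\rho_{X+x}\}\setminus E$ has probability at most $C\nu e^{-L}$ under both $\mathbb P_X$ and $\mathbb P_{X+x}$.

*Proof.* The first bound combines Lemmas 4.4(2) and 4.5. The second uses $w_x\ge1-\gamma/4$. Adding a row cannot decrease $\|U\|$, so $\rho_{X+x}\le\rho_X$. The last claim now follows from Lemma 4.7. ∎

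**Lemma 4.9 (The empirical covariance stays small).** When $X$ is Poisson and $Y$ follows the core, the probability that $\|W_k\|>1-6\gamma$ is negligible.

*Proof.* Fix $\tau$. Put $S=U^\top U$, $\Lambda=1-6\gamma$ and $p=\lceil L/(4\gamma)\rceil$. For $1\le j\le p$, define
$$Q_j=\mathbb E\bigl[\operatorname{tr}(S^j)\,\mathbf 1\{\|S\|\le\Lambda\}\bigr].$$
Then $Q_1\le\nu$. Let $S$ continue to denote the matrix of $X$, and write $u=u(x)$. Mecke's formula gives
$$Q_{j+1}=\nu\,\mathbb E_{X,x}\,\mathbb E_{\mathbb P_{X+x}}\bigl[u^\top(S+uu^\top)^ju\ \mathbf 1\{\|S+uu^\top\|\le\Lambda\}\bigr].$$
The integrand lies in $[0,\Lambda^j]$ and vanishes unless $\tau<\rho_{X+x}$. By Lemma 4.8 and the Poisson tail bound, we can replace $\mathbb P_{X+x}$ by $\mathbb P_X$. This costs a factor $1+\gamma/2$ and an additive $C\nu^2e^{-L}\Lambda^j$. After the replacement, $x$ is independent of $(X,Y)$. We also enlarge the indicator to $\mathbf 1\{\|S\|\le\Lambda\}$.

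Expand $(S+uu^\top)^j$ into words. For a unit vector $\hat u$, Hölder's inequality gives $\prod_l\hat u^\top S^{j_l}\hat u\le\hat u^\top S^{\sum j_l}\hat u$. Applying this to each word yields
$$u^\top(S+uu^\top)^ju\le u^\top(S+\eta^2I)^ju.$$
For $s\ge0$ we have $(s+\eta^2)^j\le(1+\gamma/2)s^j+2^{-j}$, as one sees by splitting at $s=1/4$. Average over $x$, using (11) and $\operatorname{tr}\bar S\le\nu$. The result is
$$Q_{j+1}\le(1-8\gamma)Q_j+2\nu2^{-j}+C\nu^2e^{-L}\Lambda^j.$$
Thus $Q_p\le C\nu(1-8\gamma)^p+Cp\nu^2e^{-L}\Lambda^p$. Since $\|W\|=\|S\|$, Markov's inequality gives
$$\Pr\{1-7\gamma\le\|W_\tau\|\le1-6\gamma\}\le\frac{Q_p}{(1-7\gamma)^p}\le C\nu^3e^{-L/4}.$$

When $N\le3\nu$, the function $\tau\mapsto\|W_\tau\|$ is $3\nu$-Lipschitz. To exceed $1-6\gamma$, it must spend time at least $\gamma/(3\nu)$ in this window. Integrate the last bound over $\tau\in[0,k]$ and apply Markov's inequality again. ∎

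**Proof of accuracy.** After averaging over $X$, the process $Y$ has density $\bar D=\mathbb E_XD^X$. Since $dD^X=D^Xb^XdY$, its drift is $\bar b=\mathbb E_X[D^Xb^X]/\bar D$. The oracle corresponds to the drift $\mu_t=\nu\,\mathbb E_Pu_t$, because $c_t+\sigma\mu_t=\mathbb E_Pq_t$. For a fixed path, Mecke's formula gives
$$\bar D_\tau(\bar b_\tau-\mu_t)=\nu\,\mathbb E_{X,x}\Bigl[u_t(x)\bigl(w_xD_\tau^{X+x}\mathbf 1\{\tau<\rho^\circ_{X+x}\}-D_\tau^X\bigr)\Bigr].$$
Take absolute values and integrate against $\mathbb W$. Lemma 4.8 and the Poisson tail bound yield
$$\mathbb E|\bar b_\tau-\mu_t|\le C\nu^2e^{-L}+\nu\,\mathbb E_{X,x}\mathbb P_X\{\rho_{X+x}\le\tau\}.$$
Inserting a row increases $\|W\|$ by at most $\eta^2$. The last event therefore implies $\|W_k\|>1-6\gamma$ for $X$, which is negligible by Lemma 4.9.

Both drifts are bounded by $C\nu$, so $\mathbb E\int_0^k(\bar b-\mu)^2d\tau$ is negligible. By Fact 3.2 and Pinsker's inequality, the core's transcript has negligible distance from the oracle's.

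Finally, step 1 halts with probability at most $e^{-\gamma^2\nu/3}$. Step 3 does not halt if $\|U_k\|\le1-3\gamma$ and all Laplace noises are at most $\gamma/8$ in absolute value. By Lemma 4.9, these conditions fail with negligible probability. Algorithm 1 is therefore a simulator with error $\alpha/2$. Appendix A implements it within the remaining error budgets, which completes the proof of Theorem 4.1. ∎

### 4.6 Multi-sampling

*Proof of Corollary 1.6.* Treat $m$ runs with independent coins as one analyst. It is $R\sqrt m$-bounded. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so the covariance has norm at most $m\lambda$. With the oracle, the outputs have distribution $Q_P^{\otimes m}$. Apply Theorem 4.1. ∎

*Proof of Corollary 1.7.* A Langevin step of size $\Delta$ is
$$\theta\leftarrow\theta-\Delta\nabla V(\theta)-\Delta\bigl(\mathbb E_P\nabla\ell(\theta,X)+\sqrt{2/\Delta}\ \xi\bigr),\qquad\xi\sim\mathcal N(0,I_d).$$
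It makes $d$ oracle queries with $\sigma^2=2/\Delta$. Under assumptions 2 and 3, for $\Delta\le1/(4\beta^2)$, the relative entropy to $\pi_P$ after $j$ steps is at most $e^{-j\Delta}B+8\Delta d\beta^2$ [VW19].

Take $\Delta=\alpha^2/(32md\beta^2)$ and $j=\lceil\Delta^{-1}\log(4mB/\alpha^2)\rceil$. By Pinsker's inequality, $m$ independent runs are jointly $\alpha/2$-close to $\pi_P^{\otimes m}$. Together they have $R^2=mjG^2$ and $\lambda=mjs$. Hence $R/\sigma=\widetilde O(G\sqrt m)$ and $\lambda/\sigma^2=\widetilde O(ms)$. Increase $R$ to $\sigma$ if necessary, and apply Theorem 4.1 with error $\alpha/2$. ∎

## 5 Lower bounds for simulation

*Proof of Theorem 1.5.* Rescale so that $\lambda=1$. Both arguments use nonadaptive queries.

**The information term.** Ask for the mean of a $\pm1$ variable whose mean is $\sigma$ or $-\sigma$. Let $\mathsf N$ be the standard normal distribution function. The two oracle answers have total variation distance $2\mathsf N(1)-1$, so the two datasets have distance at least $2\mathsf N(1)-1-2\alpha$.

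The same holds for datasets of size $n'=\max\{n,\lceil1/(2\sigma^2)\rceil\}$. The optimal test thresholds the sum. By the Berry–Esseen theorem, the distance is at most $2\mathsf N(\sigma\sqrt{n'})-1+C\sigma$. Since $\alpha\le\sigma$, we get $n'\sigma^2\ge1-C\sigma$. For small $\sigma$ this forces $n'=n$. For other $\sigma$, enlarging $C$ makes the claim vacuous.

**The privacy term.** Let $d=\lfloor R^2\rfloor\le k$. Draw $p$ uniformly from $[-1,1]^d$, and let the records have independent $\pm1$ coordinates with mean $p$. Ask for the $d$ coordinate means. Let $Y$ be the answer vector clipped to $[-1,1]^d$, or zero if the mechanism halts. Simulation implies $\mathbb E\|Y-p\|\le3\sigma\sqrt d$.

The posterior mean of $p$ is $\hat p=\sum_iX_i/(n+2)$, and $\mathbb E\|\hat p-p\|^2=2d/(3(n+2))$. Since $\sum_i(X_i-p)=(n+2)(\hat p-p)+2p$,
$$\sum_i\mathbb E\langle Y-p,X_i-p\rangle=\frac{2d}3+2\,\mathbb E\langle Y-p,p\rangle\ge\frac d3.$$
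Each inner product on the left is bounded by $4d$ in absolute value. If the mechanism receives an independent copy in place of $X_i$, it has mean zero and expected absolute value at most $3\sigma\sqrt d$. Applying privacy to its positive and negative parts gives
$$\mathbb E\langle Y-p,X_i-p\rangle\le6\varepsilon\sigma\sqrt d+8d\delta\le14\varepsilon\sigma\sqrt d.$$
Therefore $n\ge\sqrt d/(42\sigma\varepsilon)$. ∎

## 6 Conclusion

For bounded queries, a private dataset can imitate noisy access to the population until the answers have nearly used up its statistical information, provided the noise is large enough for privacy. This holds against adaptive analysts and for every input distribution. Our implementation is far from practical. It remains open whether the running time can be nearly linear per query and polylogarithmic in $1/\alpha$ and $1/\delta$.

## A Supporting estimates for the running time

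### A.1 Evaluating the weights

**Lemma A.1.** Let $W$ be real and safe, let $z$ be real with $\|z\|_\infty\le r$, and let $N\le3\nu$. Then $w(z,W)$ can be estimated to Euclidean error $\zeta$, with failure probability $\zeta$, in $C^K\operatorname{poly}(N/\zeta)$ operations.

*Proof.* We attach a random vector field to each rooted ordered tree. A single vertex has the field $w^{(0)}(z)$. Suppose the root has subtrees with independent fields $V_1,\dots,V_p$. Draw a fresh $\xi\sim\mathcal N(0,I_N)$ and set
$$V(z)=(-1)^{p-1}\,w^{(0)}(z)\odot(W\xi)\odot\bigl(DV_1(z)\,W\cdots W\,DV_p(z)\,\xi\bigr),$$
where $DV_l$ is the Jacobian. For any matrix $M$, $\mathbb E[(W\xi)\odot(M\xi)]=\operatorname{diag}(MW)$. By (4) and (5), the sum of $\mathbb EV$ over trees with $j$ edges is therefore $w^{(j)}$.

There are at most $4^{K+1}$ trees with at most $K$ edges. Computing a directional derivative of an arithmetic circuit costs a constant factor, and derivatives are nested at most $K$ times. One sample of the full sum thus costs $C^KN^2$ operations.

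It remains to bound the variance. For a tree with $j$ edges, put
$$\chi(V)=\sup_{\|z\|_\infty\le r_j}\bigl(\mathbb E\|DV(z)\|^2\bigr)^{1/2},$$
with complex $z$ and the radii from Lemma 4.2. A single vertex has $\chi\le2$.

The product rule writes $DV$ as $p+1$ terms. The term that differentiates $DV_l$ contains the operator $D^2V_l(z)[a_l,\cdot\,]$, where $a_l=W\,DV_{l+1}\cdots W\,DV_p\,\xi$ is independent of $V_l$. This operator is the derivative of $s\mapsto DV_l(z+sa_l)$ at zero. By Cauchy's integral formula and Minkowski's inequality, its conditional $L^2$ norm is at most $\chi(V_l)\|a_l\|_\infty(K+2)/r$.

For every fixed matrix $M$, Gaussian maximal inequalities bound the $L^2$ norm of $\|W\xi\|_\infty\|M\xi\|_\infty$ by $CL\eta\|M\|$. Apply this to all $p+1$ terms and use independence of the subtrees. We obtain
$$\chi(V)\le\frac{CL\eta K^2}{\gamma}\prod_l\chi(V_l)\le\prod_l\chi(V_l).$$
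Hence $\chi(V)\le2^K$. The same Gaussian bound gives $\mathbb E\|V\|_\infty^2\le4^{K+1}$. Averaging independent samples and applying Chebyshev's inequality proves the lemma. ∎

### A.2 Discretizing time

Use a grid of mesh $\Delta$ that contains the integers, and hold the drift constant in each cell. At each grid point, solve (7) by the iteration in Lemma 4.3. Start from the previous solution and evaluate the weights by Lemma A.1. Halt if an iterate leaves the polydisc or if $W$ is not safe. Comparisons of $\|U\|$ with a threshold are semidefiniteness tests and take polynomial time.

Fix any dataset and analyst, and apply this computation to a path of the exact algorithm. By Section 4.4, except with negligible probability, $W$ is safe and $\|z\|_\infty\le r/4$ throughout all answered rounds. In this region, Lemmas 4.2 and 4.3 show that $z$ and $w$ are locally Lipschitz in $(h,W)$, with constant $\operatorname{poly}(\nu)$. For $\Delta\le\nu^{-C}$, the path moves by at most $\Delta^{1/3}$ in every cell, except with probability $(Ck/\Delta)e^{-\Delta^{-1/3}/C}$.

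On these events, and if no estimate fails, each iteration starts close to its target and contracts by the factor $1-\gamma/2$. After $O(\gamma^{-1}\log(1/\zeta))$ iterations, its error is $O(\zeta/\gamma)$. The computed drift is thus within $\operatorname{poly}(\nu)(\Delta^{1/3}+\zeta)$ of (10) at all times. Stop when this first fails, and apply Fact 3.2 and Pinsker's inequality.

Choose $\Delta$ and then $\zeta$ inverse polynomial in $k\nu/(\alpha\delta)$. The two transcripts then have total variation distance at most $\alpha\delta/16$ on every dataset. The implemented mechanism has simulation error at most $\alpha$, and its additive privacy parameter is at most $\delta/2+(1+e^\varepsilon)\delta/16\le\delta$. Since $C^K=e^{O(L/\gamma)}$, its running time is polynomial in $n,k,1/\alpha,1/\delta$ for fixed $\gamma$.
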